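# Learning Everything via Queries in a Decidable Language

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A machine that asks questions has two possible advantages over one that only reads data. It can ask about the global behavior of the function it is trying to learn. If its query language is strong enough, it can also ask questions that do not mention the function, and so use its teacher as an oracle. Gasarch and Smith [11], who introduced the model, showed that existential questions with plus and times suffice to learn all the recursive functions. Their machine uses the second advantage: it has the teacher solve the halting problem. This paper asks whether the first advantage alone can ever be enough.

The earlier results suggest that it cannot. Gasarch and Smith proved that the recursive functions cannot all be learned in the language $[S,<]$, nor by existential questions in any language whose existential theory is decidable. Gasarch, Pleszkoch and Solovay [10] obtained the same conclusion for arbitrary questions in $[+,<]$. Gasarch and Hird [9] extended it to further decidable languages, including $[+,<]$ with a predicate for the powers of a fixed number. Stephan [16] showed that, for the languages of successor, order and addition, questions together with an oracle can learn everything only if the oracle can do so without the questions.

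We construct a language with a decidable theory in which one machine learns every recursive function. The language has two binary relation symbols, and the questions have a bounded number of alternations of quantifiers. Every question that does not mention the unknown function is one that the machine could answer for itself.

The language speaks about sets of points in a linear order of type $\omega+\omega^*$. It cannot express that a set is infinite, and the halting problem is stored in which numerals name infinite sets. The main technical result is that *every* relation not already definable makes the left half of the order definable, and with it the distinction between finite and infinite sets. Thus a function either belongs to a fixed effective list, or questions about it give access to the halting problem. Any infinite r.e. set can be stored in the same way, and the resulting language learns everything exactly when that set is high.

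Several ingredients have a history. We use the composition method for monadic logic [6,14]. Our structure is a model of the monadic theory of finite linear orders; such models were studied by Linkhorn [13]. Extracting a hard problem from the Myhill–Nerode congruence of an arbitrary nonregular language is an idea of Zetzsche, Kuske and Lohrey [17], developed further in [5]. Those papers interpret counters or unboundedness, and we use the congruence to locate a cut. The coding of r.e. sets uses Dekker's true stages [7]. Making a relation nonrecursive by renumbering a structure goes back to Ash and Nerode [2]. Finally, Elgot and Rabin [8] asked for a decidable structure all of whose proper expansions are undecidable; see [3,4,15] for related results. Our languages have that property when the stored set is nonrecursive, but we will see that it does not suffice for learning everything.

## II. Technical Summary

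We follow the notation of [11]. Let $\mathcal R$ be the set of all recursive functions and $K$ the halting set. Every query language $L$ has equality, connectives, quantifiers over $\mathbb N$, all numerals, and a symbol $\mathcal F$ for the function being learned. It is *reasonable* if its other symbols denote recursive operations or relations. We call $L$ *decidable* if the set of its true sentences not containing $\mathcal F$ is recursive. These sentences may contain numerals.

A *query inference machine* (QIM) asks sentences of $L$, receives their truth values, and outputs programs. It *learns* $f$ if, when $\mathcal F$ is interpreted as $f$, the programs converge to one that computes $f$. The class $QEX[L]$ consists of the subsets of $\mathcal R$ all of whose members are learned by a single QIM. In $Q_iEX[L]$ the questions are prenex and have at most $i$ blocks of quantifiers. In $QEX_a[L]$ there are at most $a$ mind changes. The class $EX[A]$ is defined by machines that read the graph of $f$ and have oracle $A$. We use the following theorem of Adleman and Blum [1]:

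$$\mathcal R\in EX[A]\iff A\text{ is high, that is, }\emptyset''\le_T A'.$$

For each infinite r.e. set $A$, with a fixed enumeration, we define a reasonable language $L_A$. Our results are as follows, where $\kappa$ is an absolute constant.

1. $L_K$ is decidable and $\mathcal R\in Q_\kappa EX[L_K]$. Hence $Q_\kappa EX[L_K]=QEX[L_K]=QEX[+,\times]$.

This rests on a dichotomy that holds for all relations, recursive or not.

2. Every $L_A$ is decidable. If a relation is not definable in $L_A$, then the theory obtained by adjoining it computes $A$.

We can say exactly which of these languages learn everything.

3. $\mathcal R\in QEX[L_A]$ iff $A$ is high.

All the languages $L_A$ are numberings of one structure. So the ability to learn everything is not determined by the decidability of a language together with its isomorphism type.

4. There are two isomorphic decidable languages of which one learns $\mathcal R$ and the other does not.

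## III. Definitions and technical lemmas

A *word* is a finite linear order with finitely many unary predicates, called labels. Two words have the same *$k$-type* if they satisfy the same monadic second order sentences of quantifier rank at most $k$. We use two standard facts [14].

(T1) The $k$-type of a concatenation is determined by the $k$-types of its factors. The $k$-types form a finite monoid, which can be computed from $k$ and the set of labels.

(T2) The $k$-type of a word effectively determines the set of $(k-1)$-types of the words obtained from it by adding one more label.

An *exponent* for the $k$-types is a number $q\ge1$ such that $\tau^{2q}=\tau^q$ for every $k$-type $\tau$. One can be computed. For $i\ge q$, the type $\tau^i$ depends only on $\tau$ and $i\bmod q$.

Let $X$ be the linear order

$$0<1<2<\cdots\quad\cdots<2^*<1^*<0^*.$$

Its elements are called *points*. The unstarred points form the *left half* $\Omega$, and the others form the *right half*. The successor of a point $a\ne0^*$ is denoted by $a^+$.

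Put $N(p)=(p+2)!$. Define finite intervals $\beta_j(p)$ of $\Omega$, with first point $p$, as follows. Let $\beta_0(p)=\{p\}$. Let $\beta_{j+1}(p)$ be the union of $N(p)$ consecutive intervals of the form $\beta_j(\cdot)$, the first being $\beta_j(p)$. Set

$$p_0=0,\qquad \Lambda_t=\beta_{t+1}(p_t),\qquad p_{t+1}=1+\max\Lambda_t.$$

Let $\Lambda_t^*$ be the mirror image of $\Lambda_t$ in the right half. Let

$$X_t=\{p,p^*:p<p_t\}=\Lambda_0\cup\cdots\cup\Lambda_{t-1}\cup\Lambda_{t-1}^*\cup\cdots\cup\Lambda_0^*.$$

An interval $\beta_j(p)$ that occurs in the recursive decomposition of some $\Lambda_t$ is a *$j$-block of depth $p$*, and so is its mirror image. A $(j+1)$-block of depth $p$ consists of $N(p)$ consecutive $j$-blocks, each of depth at least $p$. If $j\le t+1$, the $j$-blocks outside $X_t$ partition $X-X_t$. Let $V_j$ be the set of last points of $j$-blocks, where "last" refers to the order of $X$.

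LEMMA 1. Let $q$ be an exponent for the $k$-types with labels $V_1,\ldots,V_n$. Suppose $t\ge n$ and $p_t\ge2q$.

a) For $j\le n$, all $j$-blocks outside $X_t$, labeled by $V_1,\ldots,V_j$ only, have the same $k$-type $v_j$.

b) When labeled by $V_1,\ldots,V_n$, every $(n+1)$-block outside $X_t$ has the idempotent type $v_n^q$. So do $\Lambda_u$ and $\Lambda_u^*$ for $u\ge t$.

Proof: We show by induction that a $j$-block outside $X_t$, with its last point removed, has a fixed type $\tau_j$. This determines $v_j$, since the last point carries all of $V_1,\ldots,V_j$. For $j=0$ the word is empty. For a $(j+1)$-block of depth $p$ the type is $v_j^{N(p)-1}\tau_j$. This does not depend on $p$, because $2q$ divides $N(p)$. The same divisibility gives b). ☒

A *$V$-formula* is a monadic second order formula in $<$ and the labels $V_j$. It can be evaluated in each finite word $X_u$. A sentence is *eventually true* if it holds in $X_u$ for all large $u$. Each point $a$ is specified by its distance from one end, so for a formula $\varphi(x)$ we may regard $\varphi(a)$ as a sentence.

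LEMMA 2. Every $V$-sentence is eventually true or eventually false. If $\exists x\,\varphi(x)$ is eventually true, then $\varphi(a)$ is eventually true for some point $a$.

Proof: Take $k$ at least 3 greater than the rank of the sentence, and take $t$ as in Lemma 1. For $u>t+1$, the word $X_u$ is obtained from $X_{t+1}$ by inserting a word of type $v_n^q$ between $\Lambda_t$ and $\Lambda_t^*$. Both neighbors have this same idempotent type, so the insertion does not change the type of the whole word.

For the second assertion, mark a witness $a$ in $X_{t+1}$ with a new label. One of the two neighbors is unmarked and absorbs the insertion. Hence $a$ is a witness in every later $X_u$. ☒

For a $V$-formula $\varphi(x)$ let

$$b_\varphi=\{a\in X:\varphi(a)\text{ is eventually true}\}.$$

Let $\mathcal B$ be the family of all these sets, and $\mathcal B_n$ the family of those for which $\varphi$ uses only $V_1,\ldots,V_n$. Each $\mathcal B_n$ is a Boolean algebra containing the finite sets. Our structure is

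$$\mathfrak M=(\mathcal B;\subseteq,\prec),$$

where $b\prec c$ means that $b=\{x\}$ and $c=\{y\}$ for some points $x<y$. We identify points with singletons. A first order formula about $\mathfrak M$ can then be read as a monadic formula about an order, and conversely. Throughout, *definable* allows parameters.

LEMMA 3.

a) $\mathfrak M\models\theta(b_{\varphi_1},\ldots,b_{\varphi_r})$ iff, for all large $u$, the subsets of $X_u$ defined by $\varphi_1,\ldots,\varphi_r$ satisfy $\theta$ in $X_u$.

b) A set of points definable in $\mathfrak M$ with parameters from $\mathcal B_n$ belongs to $\mathcal B_n$.

c) Every nonempty member of $\mathcal B$ has a least and a greatest point. Every infinite member has infinitely many points in each half.

Proof: We prove a) by induction on $\theta$. For $b_\varphi\subseteq b_\psi$, apply Lemma 2 to $\varphi\wedge\neg\psi$. In particular, $b_\varphi=\{a\}$ iff $\varphi$ eventually defines $\{a\}$. If $\varphi$ eventually defines a singleton, then by Lemma 2 it eventually defines a fixed singleton. This handles $\prec$. The connectives are handled by the first assertion of Lemma 2.

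A witness in $\mathfrak M$ for an existential quantifier gives witnesses in all large $X_u$, by induction. Conversely, suppose that witnesses exist in all large $X_u$. The lexicographically least witness is defined in these words by a single formula $\psi$, and by induction $b_\psi$ is a witness in $\mathfrak M$.

Part b) follows by substituting the definitions of the parameters. The first assertion of c) is true in every $X_u$, hence in $\mathfrak M$. If an infinite member of $\mathcal B$ had only finitely many points in one half, deleting them would contradict that assertion. ☒

In a sequence $\gamma_1,\ldots,\gamma_m$ of consecutive $j$-blocks, call $\gamma_i$ *inner* (with respect to $q$) if $2q<i\le m-2q$.

LEMMA 4. For every $b\in\mathcal B_n$ there are $q$ and $t$ with the following property. Let $\gamma_1,\ldots,\gamma_m$ be consecutive $j$-blocks outside $X_t$, where either $j=n$, or $j<n$ and they make up one $(j+1)$-block. Then whether an inner $\gamma_i$ of this sequence meets $b$ depends only on $i\bmod q$.

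Proof: Let $b=b_\varphi$, let $k$ exceed the rank of $\varphi$ by 3, and take $q,t$ from Lemma 1. Choose $u$ so large that $X_u$ contains the given blocks and $\varphi$ has its eventual value at all their points. The blocks $\gamma_1,\ldots,\gamma_{m-1}$ have type $v_j$. So for $i<m$ the parts of $X_u$ before and after $\gamma_i$ have types $\lambda v_j^{i-1}$ and $v_j^{m-1-i}\mu$, with $\lambda,\mu$ independent of $i$. For inner blocks, these types depend only on $i\bmod q$.

By (T2), a marked point of one inner block has a counterpart in any other such that the two marked blocks have the same $(k-1)$-type. If the indices are congruent, (T1) shows that $\varphi$ has the same value at the two points. ☒

Any multiple of $q$ and any larger $t$ also work. We may therefore use the same $q,t$ for finitely many sets, and assume $N(p_t)\ge5q$.

## IV. What an undefinable relation defines

We begin with two restrictions on counting in $\mathfrak M$. The first says that members of $\mathcal B$ cannot operate an unbounded counter.

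LEMMA 5. Let $b,c\in\mathcal B$ and $D:X\to\mathbb N$. Suppose that

$$D(a^+)-D(a)=\mathbf 1_b(a)-\mathbf 1_c(a)\qquad\text{for all }a\ne0^*.$$

Then $D$ is bounded.

Proof: Let $b,c\in\mathcal B_n$. The *weight* of a finite interval $I$ is $|I\cap b|-|I\cap c|$. Call $j$ *tame* if the weights of subintervals of $j$-blocks are bounded in absolute value. Clearly 0 is tame.

Suppose $j\le n$ is tame. Let $E_i$ be the set of last points of $j$-blocks of weight $i$. Only finitely many $E_i$ are nonempty. Each is definable from $b,c,V_j$ and finite sets, since the partial sums within a block can be recorded by a partition of the block into a fixed number of finite sets. So $E_i\in\mathcal B_n$. Apply Lemma 4 to these sets. In each sequence covered by that lemma, the weights of the inner blocks have period $q$. Call the total weight of $q$ consecutive inner blocks the *drift* of the sequence.

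Suppose first that $j<n$. A $(j+1)$-block outside $X_t$, of depth $p$ and drift $\delta$, has weight

$$\delta N(p)/q+O(1),$$

where the constant does not depend on the block. If the block is in the left half and $\delta<0$, then just after the block $D$ is at most

$$D(0)+p-N(p)/q+O(1).$$

This is negative for large $p$. So only finitely many left blocks have negative drift. If the block is in the right half and $\delta>0$, then at its first point $D$ is at most $D(0^*)+p-N(p)/q+O(1)$. So only finitely many right blocks have positive drift.

The last points of the $(j+1)$-blocks of positive drift form a definable set, as do those of negative drift. By Lemma 3 both sets are finite. Hence almost all $(j+1)$-blocks have drift zero, and $j+1$ is tame.

It follows that $n$ is tame. Now take $j=n$. In each half, read from its end of $X$, the weights of the $n$-blocks eventually have period $q$. Let the two drifts be $\delta_L$ and $\delta_R$. Since $D\ge0$, we have $\delta_L\ge0$ and $\delta_R\le0$. Consider the last points of those $n$-blocks that begin a run of $q$ blocks of positive total weight. This set is definable and has finitely many points in the right half. Hence it is finite, and $\delta_L=0$. Symmetrically $\delta_R=0$. Thus $D$ is bounded on both halves. ☒

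For $e\in\mathcal B$, an *$e$-gap* is an interval $(z',z]$, where $z'<z$ are consecutive members of $e$, or the interval $[0,\min e]$. The second restriction says that counts taken over gaps omit long ranges of values.

LEMMA 6. For $b,e\in\mathcal B$ there is a constant $C$ such that, for all large $t$, every $e$-gap $J$ satisfies

$$|b\cap J|\le3p_t\quad\text{or}\quad|b\cap J|\ge N(p_t)/C.$$

Proof: If $e$ is finite there are finitely many gaps, and the assertion is clear. Assume $e$ is infinite. Let $b,e\in\mathcal B_n$, and take $q,t_0$ from Lemma 4 for both sets.

We claim that for each $j\le n$ there is a $C_j$ such that, for every gap $J$ and every $j$-block $\gamma$ of depth $p$ outside $X_{t_0}$,

$$|b\cap J\cap\gamma|\le C_j\quad\text{or}\quad|b\cap J\cap\gamma|\ge N(p)/C_j.$$

Take $C_0=1$ and $C_{j+1}=7qC_j$. Let $\gamma$ be a $(j+1)$-block made of $m=N(p)$ subblocks. If at most $7q$ subblocks meet $b\cap J$, the claim follows by induction.

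Otherwise more than $3q$ inner subblocks meet $b\cap J$. Strictly between the first and last of these lie at least $q$ consecutive inner subblocks, all disjoint from $e$. By periodicity no inner subblock meets $e$, so all inner subblocks lie in $J$. By periodicity again, at least $m/q-5$ of them meet $b$. Since $m>7q$, this number is at least $m/(4q)$. The claim follows.

The set $e$ is infinite in both halves, so no gap meets both halves. By Lemma 4 with $j=n$, for large $t$ every run of $q$ consecutive $n$-blocks outside $X_t$ meets $e$. Thus $J-X_t$ meets at most $q+1$ of the $n$-blocks. By the claim, $|(b\cap J)-X_t|$ is at most $(q+1)C_n$ or at least $N(p_t)/C_n$. Since $|X_t|=2p_t$, we may take $C=C_n$. ☒

THEOREM 7. There is a constant $\kappa_0$ such that for every relation $P\subseteq\mathcal B^r$, either $P$ is definable in $\mathfrak M$, or $\Omega$ is definable in $(\mathfrak M,P)$ by a formula with at most $\kappa_0$ blocks of quantifiers.

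Proof: We first assume that $\Omega$ is not definable in $(\mathfrak M,P)$ and deduce that $P$ is definable in $\mathfrak M$. The bound on quantifiers is checked at the end. The assumption gives two principles for sets $Y\subseteq X$ definable in $(\mathfrak M,P)$.

*Induction.* If $Y\ne\emptyset$, then $Y$ has a least and a greatest point. For if $Y$ had no least point, the points below all of $Y$ would form $\Omega$. If it had no greatest point, the points below some member of $Y$ would form $\Omega$. Consequently a definable set that contains 0 and is closed under successor is all of $X$.

*Comprehension.* $Y\in\mathcal B$. This follows by applying Induction to $\{a:Y\cap[0,a]\in\mathcal B\}$.

*Step 1. Define the states of $P$.* Let $\Sigma=\{0,1\}^r$ and $\sigma=2^r$. View the members of $\mathcal B^r$ as maps from $X$ to $\Sigma$, and call them *strings*. Strings can be changed at finitely many points and spliced at any point. By Lemma 3, distinct strings have a first difference, so strings are ordered lexicographically.

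An *$a$-prefix* is the restriction of a string to $[0,a]$. Two $a$-prefixes are *equivalent* if every common continuation to a string puts both in $P$ or both outside $P$. Equivalent prefixes remain equivalent when extended in the same way.

Let $\ell(a)$ be the number of classes of $a$-prefixes. The class of a prefix is determined by the classes of its $\sigma$ one-letter extensions, so

$$\ell(a)\le\ell(a^+)^\sigma,\qquad\ell(0^*)\le2.$$

Hence $\ell$ is finite on the right half. It is finite on the left half because there are only finitely many $a$-prefixes there.

Each class has a lexicographically least member. To see this, use Induction on $x\le a$ to show that the class has a member whose restriction to $[0,x]$ is least. For the successor step, among the members with least restriction to $[0,x]$, choose one with least letter at $x^+$. Call the least members of the classes *minimal*. Any shorter prefix of a minimal prefix is minimal, since otherwise it could be replaced by a smaller equivalent one.

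Let $T_a$ be the set of first differences of pairs of minimal $a$-prefixes. Then $|T_a|\le\ell(a)^2$. Distinct minimal prefixes differ on $T_a$, so $\ell(a)\le\sigma^{|T_a|}$. Therefore

$$|T_a|\le\sigma^{2\sigma|T_{a^+}|}\quad(a\ne0^*),\qquad|T_{0^*}|\le4.\tag{1}$$

*Step 2. Split each $T_a$ into boundedly many groups.* If $y\in T_a$ and $y\le a'\le a$, then $y\in T_{a'}$. Let $Y=\{y:y\in T_y\}$. For $y\in Y$, let $g(y)$ be the greatest $a$ with $y\in T_a$; it exists by Induction. Then

$$T_a=\{y\in Y:y\le a\le g(y)\}.$$

Let $Z$ be the range of $g$. For $z\in Z$ put

$$G_z=g^{-1}(z),\qquad I_z=[\min G_z,\,z].$$

The set $G_z$ is finite, since $G_z\subseteq T_z$. The intervals $I_z$ have distinct left endpoints and distinct right endpoints.

Let $D(a)$ be the number of these intervals that contain $a$. It is finite, since their left endpoints belong to $T_a$. In passing from $a$ to $a^+$, the count gains one if $a^+$ is a left endpoint and loses one if $a\in Z$. By Comprehension both conditions define members of $\mathcal B$. Lemma 5 gives an $h\ge1$ with $D(a)\le h$ for all $a$. Thus

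$$T_a\text{ is covered by at most }h\text{ sets }G_z,\text{ each with }z\ge a.\tag{2}$$

*Step 3. Bound the sizes of the groups.* There is a partition of $Z$ into sets $Z_1,\ldots,Z_h\in\mathcal B$ such that the intervals belonging to any one part are disjoint. Prove this by Induction on $a$ for the intervals whose left endpoint is at most $a$. A new interval beginning at $a^+$ meets at most $h-1$ of the earlier ones, so it can be added to some part.

By Comprehension, $b_i=\bigcup_{z\in Z_i}G_z$ belongs to $\mathcal B$. If $z\in Z_i$ and $J$ is the $Z_i$-gap ending at $z$, then $G_z=b_i\cap J$. By Lemma 6 there is a $C$ such that, for all large $t$ and all $z\in Z$,

$$|G_z|\le3p_t\quad\text{or}\quad|G_z|\ge N(p_t)/C.$$

Suppose the sizes $|G_z|$ are unbounded, and fix a large $t$. The set of $z$ with $|G_z|>3p_t$ is nonempty and is definable in $\mathfrak M$ from the $b_i$ and $Z_i$. Let $z$ be its greatest point. Then $|T_z|\ge N(p_t)/C>4$, so $z\ne0^*$. By (2) and the choice of $z$, we have $|T_{z^+}|\le3hp_t$. Now (1) gives

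$$(p_t+2)!\le C\,\sigma^{6\sigma hp_t},$$

which is false for large $t$. So the sizes $|G_z|$ are bounded. By (2) the sizes $|T_a|$ are bounded, and hence $\ell(a)\le\ell_0$ for some constant $\ell_0$.

*Step 4. Define $P$ by an automaton.* At each point $a$, number the classes from 1 in the order of their minimal members. For a string $w$, let $\mathrm{st}(w,a)$ be the number of the class of its $a$-prefix. For each $i\le\ell_0$, the relation $\mathrm{st}(w,a)=i$ is definable in $(\mathfrak M,P)$. By Comprehension, for $i,i'\le\ell_0$ and $\alpha\in\Sigma$ the set

$$\Delta_{i,\alpha,i'}=\{a\ne0^*:\exists w\,[\mathrm{st}(w,a)=i\wedge w(a^+)=\alpha\wedge\mathrm{st}(w,a^+)=i']\}$$

belongs to $\mathcal B$. Given $a,i,\alpha$, there is at most one $i'$ with $a\in\Delta_{i,\alpha,i'}$.

A *run* on $w$ is a partition of $X$ into $R_1,\ldots,R_{\ell_0}\in\mathcal B$ such that

i. $0\in R_{\mathrm{st}(w,0)}$, and

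ii. if $a\in R_i$ and $a^+\in R_{i'}$, then $a\in\Delta_{i,w(a^+),i'}$.

Since $\mathrm{st}(w,0)$ depends only on the letter $w(0)$, being a run is definable in $\mathfrak M$ from the sets $\Delta_{i,\alpha,i'}$. By Comprehension, the sets $\{a:\mathrm{st}(w,a)=i\}$ form a run. By Induction, there is no other run. Finally, $\mathrm{st}(w,0^*)$ determines whether $w\in P$. Hence $P$ is definable in $\mathfrak M$.

*Step 5. Count quantifiers.* Induction and Comprehension were applied to instances of a fixed finite list of formula schemes. The numbers $r$, $h$ and $\ell_0$ affect only the lengths of quantifier blocks and the sizes of Boolean combinations. In particular, the partition in Step 3 is introduced by one existential block. The formula $\mathrm{st}(w,a)=i$ says that there exist $i$, but not $i+1$, distinct minimal prefixes at or below the minimal equivalent of the $a$-prefix of $w$.

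A Boolean combination of formulas with at most $d$ blocks has a prenex form with at most $d+1$ blocks. Also, a failure of either principle yields a definition of $\Omega$ with only a fixed number of additional blocks. So there is an absolute $\kappa_0$ such that the argument needs only the assumption that no formula with at most $\kappa_0$ blocks defines $\Omega$. ☒

## V. Asking questions in a decidable language

To turn $\mathfrak M$ into a query language we must number its elements. Let $A$ be an infinite r.e. set, with a one-one recursive enumeration $\nu(0),\nu(1),\ldots$. Put

$$S_t=\{s\le t:\nu(s)\le\nu(u)\text{ whenever }s\le u\le t\}.$$

The function $\nu$ is increasing on $S_t$. Hence $S_{t+1}$ consists of an initial segment of $S_t$ followed by $t+1$. It follows that $s$ occupies the same position $\rho(s)=|S_s|$ in every $S_t$ that contains it.

Call $s$ *true* if $s\in S_t$ for all $t\ge s$. There are infinitely many true stages, since $\nu$ attains a minimum on every final segment of $\mathbb N$. If $s$ is true, then $S_s$ is the set of true stages up to $s$, so the $j$th true stage has $\rho(s)=j$. The set of true stages is Turing equivalent to $A$. Indeed, $s$ is true iff all members of $A$ below $\nu(s)$ have appeared by stage $s$. Conversely, to decide whether $x\in A$, find a true $s$ with $\nu(s)>x$ and inspect $\nu(0),\ldots,\nu(s)$.

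Define the uniformly recursive sets of points

$$U_s=V_{\rho(s)}\cap\bigcup_{t\,:\,s\in S_t}(\Lambda_t\cup\Lambda_t^*).$$

If $s$ is true, then $U_s=V_{\rho(s)}-X_s$. Otherwise $U_s$ is finite. In particular,

$$U_s\text{ is infinite}\iff s\text{ is true}.\tag{3}$$

A *$U$-formula* is like a $V$-formula, but uses the labels $U_s$. Each $U_s$ is finite or differs finitely from some $V_j$, and each $V_j$ with $j\ge1$ differs finitely from some $U_s$. So every formula of either kind is equivalent, in all large $X_u$, to a formula of the other kind. Thus Lemmas 2 and 3a) hold for $U$-formulas, and the sets $b_\varphi$ that they define are exactly the members of $\mathcal B$. The translation into $V$-formulas is recursive in $A$. The next lemma shows that eventual truth can be decided without it.

LEMMA 8. It is decidable whether a $U$-sentence is eventually true.

Proof: Let the sentence have rank $k$ and labels among $U_0,\ldots,U_r$. Compute an exponent $q$ for the $k$-types with these labels, and a $t_0>r$ with $p_{t_0}\ge2q$.

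For $t\ge t_0$, the set $S_t\cap[0,r]$ consists of the first $n_t$ members of $S_r$, where $n_{t+1}\le n_t\le r+1$. On $\Lambda_t\cup\Lambda_t^*$ the corresponding labels coincide with $V_1,\ldots,V_{n_t}$, and the other labels are empty. Apply Lemma 1, renaming $V_j$ as the label of the $j$th member of $S_r$. Both $\Lambda_t$ and $\Lambda_t^*$ have the idempotent type $\varepsilon_t=v_{n_t}^q$.

We claim that

$$\varepsilon_{t+1}\varepsilon_t=\varepsilon_t.$$

This is clear if $n_{t+1}=n_t$. Otherwise let $j=n_{t+1}<n_t$. The word $\Lambda_t^*$ begins with a $(j+1)$-block, which has more than $q$ subblocks. The first $q$ of these have type $v_j$. Hence $\varepsilon_t=v_j^q\tau=\varepsilon_{t+1}\tau$ for some $\tau$, and the claim follows by idempotence.

The word $X_{t+2}$ arises from $X_{t+1}$ by replacing $\Lambda_t^*$ with $\Lambda_{t+1}\Lambda_{t+1}^*\Lambda_t^*$. By the claim, its type is unchanged. So it suffices to evaluate the sentence in the finite word $X_{t_0+1}$. ☒

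By Lemmas 3 and 8, we can decide whether two $U$-formulas define the same member of $\mathcal B$. List the $U$-formulas with one free point variable and delete the repetitions. This gives a bijection between $\mathbb N$ and $\mathcal B$. Let $L_A$ be the query language whose two auxiliary symbols denote $\subseteq$ and $\prec$, transferred to $\mathbb N$ by this bijection. The numerals for $U_s$ and for any given point can be found effectively.

THEOREM 9. The language $L_A$ is reasonable and decidable. If a relation $P$ on $\mathbb N$ is not definable in $L_A$, then $A$ is recursive in the set of true sentences of $L_A$ with $P$ adjoined.

Proof: Given a sentence of $L_A$ without $\mathcal F$, replace its numerals by their $U$-formulas and apply Lemmas 3 and 8. This decides the sentence. In particular the two relations are recursive.

If $P$ is not definable, Theorem 7 gives a formula $\chi(x)$ defining $\Omega$. By Lemma 3c), $U_s$ is infinite iff

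$$\forall x\,\bigl[\chi(x)\Rightarrow\exists y\,(x\prec y\wedge\chi(y)\wedge y\subseteq U_s)\bigr].\tag{4}$$

By (3), these sentences determine the true stages, and hence $A$. ☒

A learner is not told whether its target is definable, and it is not given $\chi$. However, a correct $\chi$ can be recognized with one question.

THEOREM 10. There is a constant $\kappa$ such that $\mathcal R\in Q_\kappa EX[L_A]$ for every high r.e. set $A$.

Proof: Since $L_A$ is decidable, we can list the formulas without $\mathcal F$ that define graphs of total functions, and obtain a program from each. Let $h_0,h_1,\ldots$ be the resulting effective list of recursive functions. It includes every function of finite support.

Let $\chi_0(x),\chi_1(x),\ldots$ list the formulas with at most $\kappa_0$ blocks, now allowing $\mathcal F$. The QIM finds values of its target $f$ by asking "$\mathcal F(n)=0$?", "$\mathcal F(n)=1$?", and so on. It executes the following stages in order.

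*Begin stage $n$.* Find $f(0),\ldots,f(n)$, and output the program for the first $h_i$ that agrees with these values. Ask whether $\chi_n$ defines a nonempty initial segment of the points with no greatest element. If the answer is NO, go to stage $n+1$. If it is YES, go to the final phase with $\chi=\chi_n$.

*End stage $n$.*

*Final phase.* The only initial segment of the kind described is $\Omega$. So the questions (4) let the QIM decide membership in $A$. It uses them to simulate, on the graph of $f$, a fixed machine witnessing $\mathcal R\in EX[A]$, and it copies that machine's conjectures.

Let $f$ be recursive. If the final phase is reached, then $f$ is learned. If it is never reached, then by Theorem 7 the graph of $f$ is definable, so $f$ is some $h_i$. The conjectures then converge to the program for the first such $h_i$, as in Gold's enumeration technique [12].

Every question is quantifier-free or is obtained by substituting some $\chi_n$ into one of two fixed schemes. Hence the number of blocks is bounded by an absolute constant. ☒

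For $A=K$ the final phase needs no appeal to [1]. It can conjecture the least program that halts and agrees with $f$ on all arguments examined so far, as in [11, Proposition 9].

COROLLARY 11. The language $L_K$ is decidable, $\mathcal R\in Q_\kappa EX[L_K]$, and

$$Q_1EX[L_K]\subsetneq Q_\kappa EX[L_K]=QEX[L_K]=QEX[+,\times].$$

Proof: The last three classes contain $\mathcal R$, by Theorem 10 and [11, Proposition 9], and so contain all its subsets. By the remark following [11, Theorem 13], $\mathcal R\notin Q_1EX[L]$ whenever the existential theory of $L$ is decidable. ☒

## VI. Comparison with passive inference

We now prove the converse of Theorem 10. The plan is to find a large family of functions about which a passive machine with oracle $A$ can answer every question.

For an infinite set $H\subseteq\mathbb N$, let $W_H=\{p_t:t\in H\}$, regarded as a set of points. Define $f_H(i)=1$ if $i$ is the number of a singleton contained in $W_H$, and $f_H(i)=0$ otherwise. The function $f_H$ is recursive in $H$. A question about $f_H$ translates effectively into a formula $\theta(\vec b)$ about $\mathfrak M$ with a predicate for $W_H$. The parameters $\vec b$ come from the numerals.

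Label the points of $X$ by their membership in the sets $\vec b$, and insert an extra letter $\#$ just before each point of $W_H$. A *$k$-profile* of $\vec b$ is a triple $(\lambda,\varepsilon,\mu)$ of $k$-types such that, for some $t\in H$ and some $j\le t$,

1. $\lambda$ is the type of $\Lambda_0\cdots\Lambda_{t-1}$, with $\#$ before each $\Lambda_i$ for which $i\in H$ and $i<t$;
2. $\mu$ is the type of $\Lambda_{t-1}^*\cdots\Lambda_0^*$;
3. $\varepsilon$ is idempotent and is the type of every $j$-block outside $X_t$, taken without $\#$.

Given such $t$ and $j$, we may pass to any larger $t\in H$ and any larger $j\le t$. This may change $\lambda$ and $\mu$, but it does not change $\varepsilon$.

LEMMA 12. Every tuple $\vec b$ has a $k$-profile. One can be computed from $k$ and the numerals for $\vec b$, using oracles for $A$ and $H$.

Proof: Using $A$, find $V$-formulas $\vec\varphi$ for $\vec b$, with labels among $V_1,\ldots,V_n$. The assertion that a marked interval, when labeled by $\vec\varphi$, has a given $k$-type is a monadic sentence. Compute a bound $k'$ on the ranks of these sentences. By (T1), their truth depends only on the $k'$-types, with labels $V_1,\ldots,V_n$, of the interval and of the parts before and after it.

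Apply Lemma 1 for $k'$, obtaining $t'$ and an idempotent $\eta=v_n^q$. Choose $t\in H$ with $t>t'$. Consider any $(n+1)$-block outside $X_t$, or any union of two consecutive such blocks. It has $k'$-type $\eta$. In every large $X_u$, the parts before and after it have types $\lambda_0\eta$ and $\eta\mu_0$, where $\lambda_0,\mu_0$ are the types of the two halves of $X_{t'}$.

So all these intervals have the same $k$-type $\varepsilon$ when labeled by $\vec b$. Since they include unions of two blocks, $\varepsilon^2=\varepsilon$. Take $j=n+1$. The profile is computed by inspecting $X_t$ and one further block. ☒

LEMMA 13. One algorithm, with oracles for $A$ and $H$, answers all questions of $L_A$ about $f_H$, for every infinite $H$.

Proof: Let $\theta$ have quantifier depth $d$, and let $k\ge d+3$. We show by induction on $\theta$ that the truth value of $\theta(\vec b)$ can be computed from $\theta$ and any $k$-profile $(\lambda,\varepsilon,\mu)$ of $\vec b$. Lemma 12 then completes the proof.

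An inclusion holds iff it holds in each of the three types. A set is a singleton iff its label is absent from $\varepsilon$ and occurs once in $\lambda\mu$. For singletons, the order and membership in $W_H$ can be read from $\lambda\mu$. This handles the atomic formulas. The connectives are immediate.

Consider $\exists c\,\theta(\vec b,c)$. For a $k$-type $\tau$, let $E(\tau)$ be the set of $(k-1)$-types obtained by adding a label for $c$ to some letters other than $\#$. It is computable by (T2). Call $(\lambda',\varepsilon',\mu')$ a *successor* of the given profile if $\varepsilon'\in E(\varepsilon)$ is idempotent and, for some $i\ge0$,

$$\lambda'\in E(\lambda)\,\bigl(\#E(\varepsilon)\bigr)^i,\qquad\mu'\in E(\varepsilon)^i\,E(\mu).$$

The successors can be computed by a reachability search among the finitely many pairs of types.

Let $t,j$ witness the given profile, and let $t=t_0<t_1<\cdots$ be the members of $H$ from $t$ on. Each segment $\Lambda_{t_i}\cdots\Lambda_{t_{i+1}-1}$ is a concatenation of $j$-blocks, and so has type $\varepsilon$. The same holds for its mirror image.

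Every successor is a $(k-1)$-profile of $(\vec b,c)$ for some $c\in\mathcal B$. Choose $c$ on the finite set $X_{t_i}$ so as to realize $\lambda'$ and $\mu'$. On each $j$-block outside $X_{t_i}$, choose the lexicographically least subset that realizes $\varepsilon'$. The resulting set is definable from $\vec b$, $V_j$ and finite sets, so it belongs to $\mathcal B$ by Lemma 3.

Conversely, for every $c\in\mathcal B$, some $(k-1)$-profile of $(\vec b,c)$ is a successor. Take any profile of $(\vec b,c)$ and enlarge its witnesses to some $t_i$ and some $j'\ge j$. The $j'$-blocks outside $X_{t_i}$ have type $\varepsilon$ when labeled by $\vec b$ alone. So the three components have the required form.

By induction, $\exists c\,\theta(\vec b,c)$ is true iff the algorithm for $\theta$ accepts some successor. ☒

THEOREM 14. For every infinite r.e. set $A$, $\mathcal R\in QEX[L_A]$ iff $A$ is high.

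Proof: One direction is Theorem 10. For the other, suppose a QIM $M$ learns $\mathcal R$ using $L_A$. We describe a passive machine with oracle $A$.

Given the graph of a recursive function $g$, let $H=\{\langle n,g(n)\rangle:n\in\mathbb N\}$, where $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. This set is infinite, and membership in it can be decided from the input. Simulate $M$ on $f_H$, answering its questions by Lemma 13. When $M$ outputs a program $e$, output the program that, on input $n$, searches for an $m$ such that $e$ returns 1 on the number of the point $p_{\langle n,m\rangle}$.

Since $f_H$ is recursive, $M$ converges to a program for it. The translated conjectures then converge to a program for $g$. Thus $\mathcal R\in EX[A]$, and $A$ is high by [1]. ☒

COROLLARY 15.

a) The decidable languages $L_{\mathbb N}$ and $L_K$ describe isomorphic structures, but only $L_K$ learns $\mathcal R$.

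b) There is a decidable language that does not learn $\mathcal R$, although adjoining any undefinable relation makes it undecidable.

c) For every infinite r.e. set $A$ and every $a$, $\mathcal R\notin QEX_a[L_A]$.

Proof: Part a) is immediate from Theorem 14. For b), apply Theorems 9 and 14 to a nonrecursive low r.e. set.

For c), the simulation in Theorem 14 adds no mind changes. But no passive machine, with any oracle, learns the functions of finite support with at most $a$ mind changes. Feed such a machine zeros until it conjectures the function that continues with zeros forever, then feed it a one, and repeat. After $a+2$ rounds it has changed its mind more than $a$ times on an initial segment of a function of finite support. ☒

Figure 1 collects the results on $L_A$. In every row the language is decidable and its structure is isomorphic to $\mathfrak M$.

| The r.e. set $A$ | Answers about an undefinable function | $\mathcal R\in QEX[L_A]$ |
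|---|---|---|
| recursive | can be recursive | no |
| nonrecursive, not high | always compute $A$ | no |
| high | always compute $A$ | yes, with $\kappa$ blocks |

Figure 1. Summary of $L_A$

## VII. Conclusions

A query language does not need an undecidable theory in order to learn every recursive function. In $L_K$ all of the learner's advantage comes from questions about the function itself, and every function outside one effective list supplies enough information to solve the halting problem. The negative results of [9,10,11] therefore do not extend to all decidable languages. For the same reason, the hierarchy given by alternations of quantifiers can collapse for a decidable language.

Three questions remain. First, we have not tried to minimize $\kappa$. One block never suffices in a decidable language, and we do not know whether two can. Second, our learner needs an unbounded number of mind changes, while $[+,\times]$ permits learning with none [11, Theorem 10]. Is there a decidable $L$ with $\mathcal R\in QEX_0[L]$? Third, $L_K$ does not define the usual order of $\mathbb N$. Can a decidable language containing that order learn everything? The work of Soprunov [15] on decidable expansions of $(\mathbb N,<)$ suggests that a different method would be needed.
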